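\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\defin}[1]{\textbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\pin}{\mathsf{in}}
\newcommand{\pgo}{\mathsf{go}}
\newcommand{\pdec}{\mathsf{dec}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Robust Common Learning from Endogenous Epistemic Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who witness many noisy actions can come close to common knowledge of what those actions reveal. We ask when this survives slight uncertainty, at every order, about how the actions are produced and perceived. We give an answer for finite dynamic models in which actions are repeated independently and each agent's observations have full support. At each world there is a least event that is commonly learned under all sufficiently small perturbations, and we describe it by reachability in a finite-dimensional system. For connected events that each agent's long-run observations identify exactly, this reduces to a test that is decidable for rational probabilities: no set of actions that two agents can both recognize may be misleading at any order of expectation. When the test fails, an arbitrarily small perturbation with one unknown error rate rules out common $q$-belief at every date, for some $q<1$. For arbitrary events robustness is undecidable, already with two agents and a fixed set of actions.
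\end{abstract}

\section{Introduction}

An \emph{action model} \cite{BMS} records which events may occur and which of them each agent can tell apart. Nalls and Bjorndahl \cite{NB} object that this record is in effect common knowledge. Their \emph{dynamic models} let an agent's perception of actions vary from world to world, so that others can be uncertain about it; attention-based announcements \cite{Bol} are an earlier instance of the idea. The objection raises a question that the new semantics makes it possible to ask. Any model, endogenous or not, treats \emph{some} description of the agents' perceptions as beyond doubt. Which conclusions depend on that description being exact?

We answer this for the attainment of approximate common knowledge. Suppose that noisy actions occur repeatedly. An event is \emph{commonly learned} if, for every $q<1$, the probability that it is common $q$-belief tends to one. We call it \emph{robustly} commonly learned if this remains so whenever the model is only commonly known to be accurate to within some small $\eps$, whatever the agents believe about the remaining error and about each other's beliefs. We assume throughout that the unperturbed model is finite, that actions are independent and identically distributed given the world, and that each of an agent's observations has positive probability. The observations of different agents may be arbitrarily correlated, and the perturbed models may be infinite.

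We prove three theorems. Theorem~\ref{thm:chains} characterizes the robustly commonly learned events, for any number of agents. It replaces the quantifier over all hierarchies of doubt by a reachability condition on frequency vectors. Theorem~\ref{thm:test} concerns \emph{identified} events, roughly those connected events that amount to exactly what each agent learns in the long run. For these it gives an explicit criterion, decidable when the probabilities are rational: robustness fails exactly when two agents can both recognize a set of actions that is misleading at some order of expectation. In particular, a noisy signal heard by both of two agents is fragile as a source of common learning, while independent private signals are robust. Theorem~\ref{thm:undec} shows that no effective criterion covers arbitrary events.

The closest earlier work is that of Cripps, Ely, Mailath and Samuelson \cite{CEMS}, who introduced common learning. They proved that it follows from individual learning when states and signals are finite and the signal distribution in each state is known. Our use of empirical frequencies, and of the matrices that predict one agent's frequencies from another's, comes from them. Cripps \cite{Cripps} describes what is commonly learned when agents cannot identify the state, and Frick, Iijima and Ishii \cite{FII} determine the speed of common learning. These results take a finite list of possible signal distributions as given. Common learning is known to fail with infinitely many signals \cite{CEMS}, with dependence over time \cite{CEMS13}, and with communication \cite{SS}; our perturbations use none of these. Uncertainty about signal distributions can also disrupt first-order learning and agreement \cite{ACY,JMM}, whereas in Theorem~\ref{thm:test} every agent still learns the truth. Our negative results are contagion arguments in the tradition of \cite{HM,Rub,CvD}.

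Section~\ref{sec:rep} adds probabilities to dynamic models and presents examples. Section~\ref{sec:rob} defines and characterizes robustness. Section~\ref{sec:mis} treats identified events and settles the examples, and Section~\ref{sec:und} proves undecidability.

\section{Repeated Actions} \label{sec:rep}

Fix a finite set $G$ of at least two agents and a finite set $\Sigma$ of actions with Boolean preconditions. A \defin{dynamic model} \cite{NB} is an $\mathsf{S5}$ model $\langle W,\{\sim_j\},V\rangle$ together with relations $f_j(w)$ on $\Sigma$ such that:
\begin{description}
\item[(C1)] $f_j$ is constant on each class $[w]^j$ of $\sim_j$;
\item[(C2)] $f_j(w)$ is an equivalence relation.
\end{description}
We call the classes of $f_j(w)$ the \defin{observations} of $j$ at $w$, and write $O_j(w)$ for the set of them. After $n$ updates the states have the form $(w,\sigma_1,\dots,\sigma_n)$. What $j$ knows at such a state is her \defin{view}, which consists of $[w]^j$ and the sequence of her $n$ observations. The \defin{frequency} of a view is the empirical distribution of that sequence.

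We add probabilities in the manner of \cite{vBGK}. A \defin{stochastic dynamic model} also has a $\sigma$-algebra on $W$ and, for each world $w$,
\begin{itemize}
\item \emph{beliefs} $\mu_j(w)$, a probability measure on $[w]^j$ that depends only on $[w]^j$;
\item \emph{occurrence probabilities} $\pi_w$, a distribution on the actions whose preconditions hold at $w$.
\end{itemize}
All components are measurable in $w$, and we require:
\begin{description}
\item[(C3)] $\pi_w(o)>0$ for all $j$ and all $o\in O_j(w)$.
\end{description}
So no observation is conclusive, although two agents' observations may be perfectly correlated. When we call a model \defin{finite}, we mean that $W$ is finite and that each $\mu_j(w)$ is positive on $[w]^j$. We do not assume a common prior.

At $w$ the actions are drawn independently from $\pi_w$; write $P_w$ for the resulting probability. A view assigns probabilities to sets of states by Bayes' rule. Let $\pi_w^j$ be the law of $j$'s observation at $w$, and let
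$$Q_w^{ij}(o,o')=\pi_w(o'\mid o)\qquad(o\in O_i(w),\ o'\in O_j(w)).$$
Distributions are row vectors, functions are column vectors, and $\nu(h)$ is the mean of $h$ under $\nu$. Given $w$, an agent $i$ whose frequency is $\nu$ expects $j$'s frequency to be $\nu Q_w^{ij}$. Distances between frequencies are taken in the $\ell^1$ norm $\|\cdot\|$, which stochastic matrices do not increase.

Following Monderer and Samet \cite{MS}, a set of states is \defin{$q$-evident} if at each of its states every agent gives it probability at least $q$. For $E\subseteq W$, let $C_n^qE$ be the largest $q$-evident set of states after $n$ updates throughout which every agent gives $E$ probability at least $q$. These are the states where $E$ is \defin{common $q$-belief}. The event $E$ is \defin{commonly learned at $w$} if $P_w(C_n^qE)\to1$ for every $q<1$.

\begin{example} \label{exa:pub}
We borrow the characters of \cite{NB}. Anne and Bob do not know whether a policy passed ($p$). Each morning Carl either grumbles or says nothing. He grumbles with probability $1/3$ if $p$ holds and $2/3$ otherwise, and both of them hear him. Their posteriors coincide and converge to the truth, so $p$ is commonly learned when true. \qed
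\end{example}

\subsection{Limitations of common learning}

\begin{example} \label{exa:rate}
Suppose that Anne and Bob each miss a grumble with a small probability $t$, independently. If $t$ is known, then $p$ is still commonly learned \cite{CEMS}. Now let $t$ be unknown and uniformly distributed on a short interval $[0,\eps_0]$. Both still learn $p$ exponentially fast. We shall see, however, that for some $q<1$ there is no history of any length at which $p$ is common $q$-belief.

The reason is that an agent who has heard surprisingly many grumbles, and still believes $p$, infers that $t$ is very small. After $n$ mornings she cannot exclude values of order $1/n$. At such values there is a fixed chance that her colleague heard more grumbles than she did. He would reason in the same way, and so on up to a count at which $p$ is no longer believed. \qed
\end{example}

\begin{example} \label{exa:priv}
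Return to Example~\ref{exa:pub}, and give each agent a daily private signal with finitely many values and full support. All signals are independent given the truth value of $p$. Does the private evidence protect common learning against doubts like those above? \qed
\end{example}

\begin{example} \label{exa:french}
Carl now has two independent occasions to grumble each morning, one in English and one in French. Anne follows only the English and Bob only the French. But Anne thinks it possible that Bob follows only the English. Does this doubt matter, given that their observations are in fact independent? \qed
\end{example}

\section{Robustness} \label{sec:rob}

From now on $M$ is a finite stochastic dynamic model. Let $\eta>0$ be the least probability of an observation in $M$, and let $\beta>0$ be the least value of $\mu_j(w)(v)$ with $v\sim_jw$.

To allow for misperception, we let each agent receive her own copy of the action. An \defin{$\eps$-elaboration} of $M$ is a stochastic dynamic model with action set $\Sigma^G$ and trivial preconditions, together with a measurable map $x\mapsto\bar x$ from its worlds to $W$, such that for all $x$ and $j$:\footnote{The term is borrowed from Kajii and Morris \cite{KM}. Their elaborations differ arbitrarily from the original with small probability, while ours differ slightly at every world.}
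\begin{description}
\item[(E1)] $y\sim_jx$ implies $\bar y\sim_j\bar x$, and for each $v\in W$ the beliefs of $j$ at $x$ give $\{y:\bar y=v\}$ probability at least $(1-\eps)\mu_j(\bar x)(v)$;
\item[(E2)] at $x$, agent $j$ confuses two actions iff their $j$th coordinates are related by $f_j(\bar x)$;
\item[(E3)] the law of the action at $x$ is within $\eps$, in total variation, of the law of $(\sigma,\dots,\sigma)$ with $\sigma$ drawn from $\pi_{\bar x}$.
\end{description}
We say that $x$ lies \emph{over} $\bar x$. We identify $j$'s observations at $x$ with $O_j(\bar x)$, and an event $E\subseteq W$ with the set of worlds over it. The event $E$ is \defin{robustly commonly learned at $w$} if there is an $\eps>0$ such that, in every $\eps$-elaboration, $E$ is commonly learned at every world over $w$.

Write $D$ for relative entropy. A world $u$ is a \defin{best explanation} for $j$ of a distribution $\nu$ on $O_j(u)$ if it minimizes $\KL{\nu}{\pi_v^j}$ over $v\in[u]^j$. This is maximum likelihood, since
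\begin{equation} \label{eq:lik}
\KL{\nu}{\pi_v^j}-\KL{\nu}{\pi_u^j}=\nu\big(\log(\pi_u^j/\pi_v^j)\big).
\end{equation}
A \defin{$\delta$-chain from $w$} is a sequence of triples $(j_s,u_s,\nu_s)$, $0\le s\le L$, such that $u_0=w$, $\nu_0=\pi_w^{j_0}$, each $u_s$ is a best explanation for $j_s$ of $\nu_s$, and for $s\geq1$,
$$j_s\neq j_{s-1},\qquad u_s\sim_{j_s}u_{s-1},\qquad \big\|\nu_s-\nu_{s-1}Q_{u_{s-1}}^{j_{s-1}j_s}\big\|\le\delta.$$
In a chain, one agent explains her data and predicts the data of another, who then does the same; each prediction may be off by $\delta$.\footnote{These are pseudo-orbits in the sense of Conley \cite{Con}.} Let $R_\delta(w)$ be the set of worlds that occur in $\delta$-chains from $w$, and let $R(w)=\bigcap_{\delta>0}R_\delta(w)$. As $W$ is finite, $R(w)=R_\delta(w)$ for all small $\delta$.

\begin{theorem} \label{thm:chains}
In a finite stochastic dynamic model, $E$ is robustly commonly learned at $w$ if and only if $R(w)\subseteq E$. More precisely:
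\begin{enumerate}
\item If $R(w)\subseteq E$, there are $\eps,c>0$ and $n_0$ such that $P_x(C_n^{q_n}E)\geq q_n$, where $q_n=1-|G|e^{-cn}$, in every $\eps$-elaboration, for every $x$ over $w$ and every $n\geq n_0$.
\item Otherwise, for every $\eps>0$ there is a countable $\eps$-elaboration with a world $x$ over $w$ such that $P_x(C_n^qE)\to0$ for all $q>1-\beta/10$. It has a common prior if $M$ does.
\end{enumerate}
\end{theorem}

\subsection{Sufficiency}

\begin{lemma} \label{lem:est}
For every $\gamma>0$ there are $\eps,c>0$ and $n_0$ such that the following hold in every $\eps$-elaboration, for all $n\geq n_0$, all worlds $x$ and all agents $i,j$.
\begin{enumerate}
\item[(i)] With $P_x$-probability at least $1-e^{-cn}$, the frequency of $i$ is within $\gamma$ of $\pi^i_{\bar x}$.
\item[(ii)] Given $x$ and any view of $i$ at $x$ with frequency $\nu$, the frequency of $j$ is within $\gamma$ of $\nu Q^{ij}_{\bar x}$ with probability at least $1-e^{-cn}$.
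\item[(iii)] Any such view gives probability at most $e^{-cn}$ to the event consisting of those $v\sim_i\bar x$ for which $\KL{\nu}{\pi_v^i}\geq\gamma+\min_{u\sim_i\bar x}\KL{\nu}{\pi_u^i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Observations in $M$ have probability at least $\eta$. Hence, as $\eps\to0$, the probabilities of observations at $x$, their logarithms, and the conditional probabilities of one agent's observation given another's all tend uniformly to their values at $\bar x$. In (i) and (ii) the observations being counted are independent under the stated conditioning. For small $\eps$ their expected frequency is within $\gamma/2$ of the stated vector, so Hoeffding's inequality applies.

For (iii), take $\eps\le1/2$ so small that the logarithms move by at most $\gamma/3$. By \eqref{eq:lik}, the likelihood of the view at any world over such a $v$ is at most $e^{-n\gamma/3}$ times its likelihood at any world over a minimizing $u$. The worlds over $u$ have prior probability at least $\beta/2$.
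\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chains}(1)]
Choose $\delta\le1$ with $R_\delta(w)\subseteq E$, and let $Z$ be the set of triples that occur in $\delta$-chains from $w$. Let $d\in(0,1]$ be a lower bound for the nonzero values of $\KL{\pi_u^j}{\pi_v^j}$ with $u\sim_jv$. Apply Lemma~\ref{lem:est} with $\gamma=\delta d/8$.

Call a view of $j$ at $x$, with frequency $\nu$, \emph{safe} if $\|\nu-\nu'Q_{u'}^{ij}\|\le\delta/2$ for some $(i,u',\nu')\in Z$ with $i\neq j$ and $u'\sim_j\bar x$. Let $F_n$ be the set of states at which all views are safe. Since $(i,w,\pi_w^i)\in Z$ for every $i$, and $\pi_w^iQ_w^{ij}=\pi_w^j$, part (i) of the lemma gives $P_x(F_n)\geq q_n$ for $x$ over $w$.

Now fix a safe view as above. Consider any $u\sim_j\bar x$ for which $\KL{\nu}{\pi_u^j}$ exceeds the minimum by less than $\gamma$, and put
$$\nu^*=(1-\delta/8)\nu+(\delta/8)\pi_u^j.$$
If $v\sim_ju$ and $\pi_v^j\neq\pi_u^j$, then $\nu^*(\log(\pi_u^j/\pi_v^j))\geq-\gamma+\delta d/8=0$. So $u$ is a best explanation of $\nu^*$. As $\|\nu^*-\nu\|\le\delta/4$, we get $(j,u,\nu^*)\in Z$, and in particular $u\in E$.

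Given the view and a world over $u$, part (ii) shows that the frequency of each other agent $l$ is within $\gamma+\delta/4\le\delta/2$ of $\nu^*Q_u^{jl}$, except with probability $e^{-cn}$. Her view is then safe. By (iii), the worlds over all remaining $u$ have probability at most $e^{-cn}$. Thus every safe view gives both $F_n$ and $E$ probability at least $q_n$, so $F_n\subseteq C_n^{q_n}E$.
\end{proof}

\subsection{Necessity}

We use two devices here and again in Section~\ref{sec:mis}. First, given $n$, $q$ and $E$, call a view \defin{committed} if it occurs at some state of $C_n^qE$. A committed view gives probability at least $q$ to $E$ and to $C_n^qE$. Therefore:
\begin{description}
\item[(Contagion)] If a committed view gives probability more than $1-q$ to some agent's view lying in a set $A$, then $A$ contains a committed view.
\end{description}
Second, let $\nu$ be a distribution on $O_j(v)$. To \defin{tilt} $\pi_v$ by $\eps$ towards $\nu$ is to replace it with
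$$\sum_{o\in O_j(v)}\big((1-\eps)\pi_v(o)+\eps\nu(o)\big)\,\pi_v(\,\cdot\mid o).$$
This moves $\pi_v$ by at most $\eps$ in total variation and leaves each $Q_v^{jl}$ unchanged. By convexity it multiplies $\KL{\nu}{\pi_v^j}$ by at most $1-\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:chains}(2)]
Let $\eps\le1/2$; we build a $2\eps$-elaboration. Suppose that $u\sim_jv$ and $\pi_u^j\neq\pi_v^j$. The distributions $\nu$ that $u$ best explains for $j$ form a compact set that omits $\pi_v^j$. So there is a $d>0$ with $\KL{\nu}{\pi_v^j}\geq d$ for all such $j,u,v,\nu$. Put
$$r=\frac{\eps d}{\log(2/\eta)},\qquad\delta=\frac{\eps r}{2}.$$
Take a $\delta$-chain $(j_s,u_s,\nu_s)_{s\le L}$ from $w$ with $u_L\notin E$. Let $i=j_0$, and let $i'$ be any other agent.

\emph{Labels.} For each $m\geq0$ introduce labels $A_m$ and $A'_m$ of weight $2^{-m}$, and labels $(m,s)$ of weight $2^{-m}(m+1)^s$ for $0\le s\le L$. The weights are summable, so they define a distribution on the set $T$ of labels.\footnote{The use of rapidly growing weights to reconcile a chain of beliefs with a common prior is in the spirit of Lipman \cite{Lip}.} Each agent has a partition of $T$, whose blocks are singletons except for
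$$\{A_m,A'_m\}\text{ for }i',\qquad\{A'_m,A_{m+1},(m,0)\}\text{ for }i,\qquad\{(m,s-1),(m,s)\}\text{ for }j_s\quad(s\geq1).$$
An agent's blocks are disjoint because consecutive agents in the chain differ. The elaboration has worlds $W\times T$. Each agent knows her class in $W$ and her block in $T$, and her beliefs are the product of her beliefs in $M$ with the conditional distribution on the block. This satisfies (E1) and preserves a common prior.

\emph{Actions.} We give each label a \emph{source} triple and, except for $(m,L)$, a \emph{target} triple. The label $A_m$ has source $(i,w,\pi_w^i)$ and target $(i',w,\pi_w^{i'})$, and $A'_m$ has these reversed. The source and target of $(m,s)$ are entries $s$ and $s+1$ of the chain.

Let $t$ have source $(j,u,\nu)$. At $(v,t)$ an action $\sigma$ is drawn from $\pi_v$, which is first tilted by $\eps$ towards $\nu$ if $v\sim_ju$ and $\pi_v^j=\pi_u^j$. Everyone receives $\sigma$, with one exception. If $v=u$ and $t$ has target $(j',u',\nu')$, then with probability $\eps$ agent $j'$ receives instead an independent action whose observation has law $\nu'$. This is a $2\eps$-elaboration.

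\emph{Posteriors.} Say that a view \emph{sits at} $t$ if it is a view of the source agent $j$ at $(u,t)$ whose frequency $\hat\nu$ is within $r$ of $\nu$. We claim that such a view gives $(u,t)$ probability at least $\beta/5$, provided that $m+1\geq(2/\eta)^n$ in the case $t=(m,s)$ with $s\geq1$.

Let $v\sim_ju$ with $\pi_v^j\neq\pi_u^j$. The relative entropy of $\nu$ from the tilted $\pi_u^j$ is at most $(1-\eps)\KL{\nu}{\pi_v^j}$. So at frequency $\nu$ the log-likelihood per round of $(u,t)$ exceeds that of $(v,t)$ by at least $\eps d$. Passing to $\hat\nu$ changes this difference by at most $r\log(2/\eta)=\eps d$. The other worlds of $[u]^j$ have the same likelihood as $u$. Hence, given $t$, the world $u$ has greatest likelihood and so has posterior probability at least $\beta$.

If $t$ is $A_m$, $A'_m$ or $(m,0)$, then the law of $j$'s observation is the same as in $M$ throughout her block. So $t$ keeps its prior conditional probability, which is at least $1/5$. If $t=(m,s)$ with $s\geq1$, its prior odds against the other label in the block are $m+1$, and its likelihood is at least $(\eta/2)^n$. So it has posterior probability at least $1/2$. This proves the claim.

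\emph{Contagion.} Given $(u,t)$ and a view that sits at $t$, the observations of the target agent $j'$ are independent. Their expected frequency is $(1-\eps)\hat\nu Q_u^{jj'}+\eps\nu'$, whose distance from $\nu'$ is at most $(1-\eps)(r+\delta)\le r-\delta$. For all large $n$, uniformly in $t$ and the view, the frequency of $j'$ is therefore within $r$ of $\nu'$ with probability at least $1/2$.

Fix such an $n$, let $1-q<\beta/10$, and suppose that a committed view sits at $A_0$. By contagion, committed views sit at $A'_0,A_1,A'_1,\dots$, and so at every $(m,0)$. Choosing $m$ large and continuing, we find one at $(m,L)$. It gives $u_L\notin E$ probability at least $\beta/5$, a contradiction. So no committed view sits at $A_0$. But at $x=(w,A_0)$ the view of $i$ sits at $A_0$ with probability tending to one.
\end{proof}

\section{Misleading Events} \label{sec:mis}

Let $S_w$ be the support of $\pi_w$. A nonempty $B\subseteq S_w$ is an \defin{event shared} by distinct agents $i,j$ at $w$ if no observation of either meets both $B$ and $S_w\setminus B$. Given $w$, both can then tell whether the action lies in $B$.\footnote{The minimal shared events are the values of the common part of the two observations, in the sense of G\'acs and K\"orner \cite{GK}.} Without proper shared events, the errors in a chain cannot accumulate.

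\begin{corollary} \label{cor:private}
Suppose that at every world $u$ of $M$ the only shared event is $S_u$. Then $R(w)$ is the set of worlds joined to $w$ by paths of edges $u\sim_jv$ with $\pi_u^j=\pi_v^j$.
\end{corollary}

\begin{proof}
On a shortest such path consecutive agents differ, so it yields a chain with $\nu_s=\pi_{u_s}^{j_s}$ and no errors. Conversely, measure the deviation of $\nu$ from $\pi_u^i$ by the norm of $\nu/\pi_u^i-1$ in $L^2(\pi_u^i)$. On these densities $Q_u^{ij}$ acts as a conditional expectation, which preserves the norm only of functions whose level sets are shared. So it contracts deviations by a factor $\lambda<1$, uniform in $u$ and $i\neq j$. An error of $\delta$ adds at most $\delta/\sqrt\eta$. For small $\delta$ it follows by induction that $\nu_s$ deviates from $\pi_{u_{s-1}}^{j_s}$ by at most $\delta/((1-\lambda)\sqrt\eta)$, and hence that $\pi_{u_s}^{j_s}=\pi_{u_{s-1}}^{j_s}$.
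\end{proof}

This is a robust counterpart of the result of \cite{Cripps}. We next determine which shared events do harm. Call a nonempty $E\subseteq W$ \defin{identified} if
\begin{itemize}
\item whenever $w\in E$ and $v\sim_jw$, we have $v\in E$ iff $\pi_v^j=\pi_w^j$; and
\item any two worlds of $E$ are joined by a path of indistinguishability edges within $E$.
\end{itemize}
If every agent can learn the world, as in \cite{CEMS}, then all singletons are identified. For another case, suppose that $\pi_w$ depends only on the truth value of $p$, and that every agent who is uncertain about $p$ has different observation laws under $p$ and $\neg p$. By (C1), each connected component of the $p$-worlds is then identified, however complicated the uncertainty about the $f_j$ may be.

Fix an identified $E$. For $w\in E$ define finite sets of functions on $O_i(w)$ by
\begin{eqnarray*}
H_0(i,w)&=&\{\log(\pi_w^i/\pi_v^i)\::\:v\sim_iw,\ v\notin E\},\\
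H_{k+1}(i,w)&=&\{Q_u^{ij}h\::\:u\in E\cap[w]^i,\ j\neq i,\ h\in H_k(j,u)\}.
\end{eqnarray*}
These sets depend only on $i$ and $[w]^i$. We call the members of $H_k$ \defin{weights of order $k$}. A weight of order $0$ measures how strongly an observation favors $E$ over one alternative. A weight of order $k+1$ is one agent's expectation of another's weight of order $k$, much as in Samet's iterated expectations \cite{Sam}. Since $\pi_w^i(Q_u^{ij}h)=\pi_u^j(h)$, every weight has positive mean, namely a nonzero relative entropy.

Let $\pi^i_{w|B}$ be the law of $i$'s observation at $w$ given $B$. An event $B$ shared by $i$ and another agent at $w\in E$ is \defin{misleading} if $\pi^i_{w|B}(h)\le0$ for some $k$ and some $h\in H_k(i,w)$.

\begin{theorem} \label{thm:test}
For an identified event $E$ in a finite stochastic dynamic model, the following are equivalent:
\begin{enumerate}
\item[(a)] $E$ is robustly commonly learned at every world of $E$;
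\item[(b)] no shared event at a world of $E$ is misleading;
\item[(c)] for some $k$, every weight of order $k$ is positive at every observation.
\end{enumerate}
If they fail, then for every $\eps>0$ there are an $\eps$-elaboration and a $q<1$ with $C_n^qE=\emptyset$ for all $n$. Its worlds are pairs $(u,t)$, where $t$ is uniform on an interval, independent of $u$, and observed by nobody. When the probabilities are rational, the conditions are decidable.
\end{theorem}

For small $\eps$, parts (i) and (iii) of Lemma~\ref{lem:est} show that in every $\eps$-elaboration each agent learns $E$ exponentially fast when it is true. The failure is thus entirely one of higher-order belief.

\subsection{Back to the examples}

With two agents and $E=\{w\}$, higher orders add nothing to (b), because $\pi^i_{w|B}Q_w^{ij}=\pi^j_{w|B}$. So in the setting of \cite{CEMS}, under (C3), common learning of $w$ is robust exactly when
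$$\sum_o\pi^j_{w|B}(o)\log\frac{\pi_w(o)}{\pi_v(o)}>0$$
for both agents $j$, every shared $B$ and every $v\neq w$.

In Example~\ref{exa:pub} a grumble is shared and has weight $-\log2$, so it is misleading. The elaboration constructed below is then precisely Example~\ref{exa:rate}, for any sufficiently small $\eps_0$.

In Example~\ref{exa:priv}, let $D_j$ be the relative entropy of $j$'s private signal under $p$ from that signal under $\neg p$. The minimal shared events are a grumble and silence, with mean weights $D_j-\log2$ and $D_j+\log2$. So $p$ is robustly commonly learned if and only if $D_j>\log2$ for both agents.

In Example~\ref{exa:french}, learning would be robust without Anne's doubt, by Corollary~\ref{cor:private}. With it, the identified event $p$ contains a world where the English grumble is shared and misleading. So robustness fails even at the actual world. More generally, an identified $E$ fails to be robust as soon as it contains one world, however remote, at which two agents have the same relation on actions and one of them does not already know $E$. Indeed, their observations there are shared events, and every weight of order $0$ takes a negative value.

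\subsection{Proof of the criterion}

\emph{(c) implies (a).} Choose $\theta>0$ such that all values of weights of order $k$, and all means of weights of order at most $k$, are at least $(k+1)\theta$. Choose $\delta$ with $\delta\max|h|\le\theta$ for all weights $h$ of order at most $k$. We show that along any $\delta$-chain from a world of $E$ we have $u_s\in E$ and
$$\nu_s(h)\geq(m+1)\theta\qquad\text{for all }m\le k\text{ and }h\in H_m(j_s,u_s).$$
This holds for $s=0$. Assume it for $s-1$, and let $h\in H_m(j_s,u_{s-1})$. If $m=k$, the inequality holds for every distribution. If $m<k$, then
$$\nu_s(h)\geq\nu_{s-1}\big(Q_{u_{s-1}}^{j_{s-1}j_s}h\big)-\theta\geq(m+1)\theta.$$
By the case $m=0$, the world $u_{s-1}$ explains $\nu_s$ strictly better than any world outside $E$. So $u_s\in E$, and $H_m(j_s,u_s)=H_m(j_s,u_{s-1})$. This completes the induction, and Theorem~\ref{thm:chains} gives (a).

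\medskip
\emph{(b) implies (c).} A \emph{derivation} is a sequence of triples $(j_m,u_m,h_m)$ with $u_m\in E$, $h_0\in H_0(j_0,u_0)$, and for $m\geq1$,
$$j_m\neq j_{m-1},\qquad u_m\sim_{j_{m-1}}u_{m-1},\qquad h_m=Q_{u_m}^{j_mj_{m-1}}h_{m-1}.$$
Every weight ends a derivation, and $\min h_m$ is nondecreasing in $m$. So if (c) fails, K\"onig's lemma gives an infinite derivation with $\min h_m\le0$ for all $m$.

Let $o_0,o_1,\dots$ be the Markov chain with initial law $\pi_{u_0}^{j_0}$ and transition matrices $Q_{u_m}^{j_{m-1}j_m}$. Since $E$ is identified, $(o_{m-1},o_m)$ has the joint law of the observations of $j_{m-1}$ and $j_m$ at $u_m$. Put $X_m=h_m(o_m)$. Then
$$X_m=\mathbb E[X_{m-1}\mid o_m,o_{m+1},\dots].$$
By the reverse martingale theorem, $X_m$ converges almost surely to some $X$, and $\mathbb E[X_m\mid X]=X$.

Each $X_m$ takes at most $|\Sigma|$ values, each with probability at least $\eta$. So $X$ takes at most $|\Sigma|$ values, up to a null set, and every value of $X_m$ is within $o(1)$ of one of them. Likewise, the nonzero probabilities of pairs $(o_{m-1},o_m)$ are bounded below, so the essential supremum of $|X_m-X_{m-1}|$ tends to $0$. Hence there is an $m_0$ such that, almost surely, the value of $X$ nearest to $X_m$ is the same for all $m\geq m_0$. That value must be $X$ itself.

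For $m>m_0$, then, $X$ is almost surely a function of $o_{m-1}$ and also a function of $o_m$. Let $z$ be its least value. We have $z\le0$, since $\min h_m\le0$ for all $m$. The condition $X=z$ defines an event $B$ shared by $j_m$ and $j_{m-1}$ at $u_m$, and the mean of $h_m$ given $B$ is $z$. So $B$ is misleading.

\medskip
Proposition~\ref{pro:rate} below shows that (a) implies (b), and supplies the elaboration. For decidability, search in parallel for a $k$ as in (c) and for a misleading event. Exactly one search succeeds. Each test asks for the sign of a rational combination of logarithms of positive rationals, which is decided by clearing denominators and exponentiating.

\subsection{An unknown error rate}

The following estimate makes the reasoning in Example~\ref{exa:rate} precise.

\begin{lemma} \label{lem:climb}
Fix $b,\gamma\in(0,1)$ and $\eps_0\in(0,1/2]$, and write $x=b(1-t)$. For integers $n$ and $0\le k\le(1-\gamma)n$, let $t$ have density proportional to $x^k(1-x)^{n-k}$ on $[0,\eps_0]$. Given $t$, let
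$$X\sim\mathrm{Bin}\Big(n-k,\frac{tx}{1-x}\Big),\qquad Y\sim\mathrm{Bin}(k,t)$$
be independent. There is a $\rho>0$ such that $\Pr(X>Y)\geq\rho$ for all large $n$ and all such $k$.
\end{lemma}

\begin{proof}
The density $\varphi$ of $t$ satisfies
$$\frac{\varphi'}{\varphi}=-\frac{b(k-nx)}{x(1-x)}.$$
This is at most $Kn$ in absolute value, where $K=2/(1-b)$. So $\varphi$ varies by a factor of at most $e^K$ on intervals of length $1/n$, and $\varphi\le e^Kn$ once $n\geq1/\eps_0$. With $a=e^{-K}/4$ we get $\Pr(nt<a)\le1/4$.

Let $t_0=\max(0,1-k/(nb))$. Then $k-nx<0$ for $t<t_0$, and $-\varphi'\geq4b(k-nx)\varphi\geq0$ for $t\geq t_0$. If $t_0<\eps_0$, integration by parts gives $\int_{t_0}^{\eps_0}(t-t_0)(-\varphi')\,dt\le1$. In all cases, therefore, $b(t-t_0)_+(k-nx)_+$ has mean at most $1/4$, and is at most $1$ with probability at least $3/4$. Suppose that it is at most $1$. If $t_0>0$, then $k-nx=nb(t-t_0)$, so $k-nx\le\sqrt n$ and $t(k-nx)\le\sqrt{nt}$. If $t_0=0$, then $t(k-nx)\le1/b$. Hence, for a constant $C$, with probability at least $1/2$ we have
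\begin{equation} \label{eq:good}
nt\geq a\qquad\text{and}\qquad\mathbb E[X-Y\mid t]=\frac{t(nx-k)}{1-x}\geq-C\sqrt{nt}.
\end{equation}

It suffices to bound $\Pr(X>Y\mid t)$ below under \eqref{eq:good}. Otherwise it tends to $0$ along a sequence of triples $(n,k,t)$ satisfying \eqref{eq:good} with $n\to\infty$. We may assume that $nt$ has a limit in $[a,\infty]$. Note that $bt/2\le tx/(1-x)\le b$. If the limit is finite, then
$$\Pr(X\geq1,\ Y=0\mid t)\geq(1-e^{-\gamma ab/2})(1-t)^n$$
stays away from $0$. If it is infinite, the variance of $X-Y$ is at least $\gamma b(1-b)nt/2$, which tends to infinity. By \eqref{eq:good} its mean lies at most a bounded number of standard deviations below $0$. Since $X-Y$ is a sum of independent variables bounded by $1$, the central limit theorem keeps $\Pr(X>Y\mid t)$ away from $0$. Both cases are contradictory.
\end{proof}

\begin{proposition} \label{pro:rate}
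Let $E$ be identified, and let $B$ be a misleading event shared by $i$ and $j$ at $w\in E$. For every $\eps>0$ there are an $\eps$-elaboration of the form described in Theorem~\ref{thm:test} and a $q<1$ such that $C_n^qE=\emptyset$ for all $n$.
\end{proposition}

\begin{proof}
A shared event is a disjoint union of minimal ones, so by averaging we may take $B$ minimal. Weights have positive mean, so $b=\pi_w(B)<1$. Take a derivation $(j_m,u_m,h_m)_{m\le\ell}$ of the offending weight, with $j_\ell=i$, $u_\ell\sim_iw$ and $h_0=\log(\pi_{u_0}^{j_0}/\pi_v^{j_0})$. Put
$$\alpha=\pi^i_{w|B}\,Q_{u_\ell}^{j_\ell j_{\ell-1}}\cdots Q_{u_1}^{j_1j_0},$$
so that $\alpha(h_0)\le0$. If equality holds, then $\KL{\alpha}{\pi_v^{j_0}}=\KL{\alpha}{\pi_{u_0}^{j_0}}$, and this number is positive because the two laws differ. An arbitrarily small tilt of $\pi_v$ towards $\alpha$ then makes $\alpha(h_0)$ negative, and changes nothing in $E$. An $\eps/2$-elaboration of a model tilted by at most $\eps/2$ is an $\eps$-elaboration of $M$. So we may assume that $\alpha(h_0)=-2\kappa<0$.

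\emph{The elaboration.} The worlds are $W\times[0,\eps_0]$. Each agent's beliefs are the product of her beliefs in $M$ with the uniform distribution. At $(u,t)$ an action $\sigma$ is drawn from $\pi_u$ and everyone receives it, with the following exception. Suppose that $l\in\{i,j\}$, that $u\sim_lw$, and that $l$'s observation of $\sigma$ meets $B$. Then with probability $t$ she receives instead a fresh draw from $\pi_w(\,\cdot\mid S_w\setminus B)$. The two agents err independently. This is a $2\eps_0$-elaboration.

\emph{The constants.} Choose $\theta>0$ with $2\theta\max|h_0|\le\kappa$. Since $B$ is minimal, $Q_w^{ij}Q_w^{ji}$ is irreducible on the observations of $i$ that meet $B$. It has positive diagonal and stationary law $\pi^i_{w|B}$. So there is an $N$ such that every alternating product of at least $N$ factors $Q_w^{ij}$, $Q_w^{ji}$, ending with $Q_w^{ji}$, sends every distribution on observations meeting $B$ to within $\theta$ of $\pi^i_{w|B}$.

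Choose $\gamma<\min(\kappa,1)$ with $(N+\ell+3)\gamma\le\theta$. Let $\eps_0\le\min(1/2,\eps/4)$ be small enough for Lemma~\ref{lem:est} to apply with this $\gamma$. Take $\rho\le1/2$ from Lemma~\ref{lem:climb}, and take $n_0$ beyond which both lemmas apply and $e^{-cn}<1/2$. Finally choose $q\in(1/2,1)$ with
$$1-q<\min\big(\beta\rho/2,\ \beta(\eta/2)^{n_0}\big).$$

\emph{Contagion within $E$.} For each $t$, the law of an agent's observation at $(u,t)$ is the same for all $u\in E$ in one of her classes. So a committed view gives each such $u$ probability at least $q\beta\geq\beta/2$. Contagion therefore takes this form: if, given a committed view and such a $u$, some agent's view lies in $A$ with probability at least $\rho$, then $A$ contains a committed view.

Suppose that $C_n^qE\neq\emptyset$. Some view is committed, and its class meets $E$. As $E$ is connected, every agent has a committed view in every one of her classes that meets $E$. If $n<n_0$, a view of $j_0$ in the class of $u_0$ gives $v$ probability at least $\beta(\eta/2)^{n_0}>1-q$, a contradiction. So $n\geq n_0$.

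\emph{Raising the count.} Among the committed views of $i$ and $j$ in their classes of $w$, take one with the greatest number $k$ of observations meeting $B$. By symmetry, say that it belongs to $i$. Put $x=b(1-t)$. At $(w,t)$ an observation $o$ of hers has probability $\pi_w(o)x/b$ if it meets $B$, and $\pi_w(o)(1-x)/(1-b)$ otherwise. So given $w$ and her view, $t$ has the density of Lemma~\ref{lem:climb}.

If her observation in a round meets $B$, then that of $j$ fails to do so with probability $t$. If hers does not meet $B$, then that of $j$ does with probability $bt(1-t)/(1-x)=tx/(1-x)$. So the count of $j$ is distributed as $k+X-Y$. If $k\le(1-\gamma)n$, Lemma~\ref{lem:climb} and contagion give a committed view with a greater count. Hence $k>(1-\gamma)n$. The frequency of our view is thus within $2\gamma$ of a distribution on observations meeting $B$.

\emph{Following the derivation.} From this view, pass back and forth between $i$ and $j$ at $w$ for $N$ or $N+1$ steps, ending with $i$. Then pass from $j_m$ to $j_{m-1}$ at $u_m$, for $m=\ell,\dots,1$. At each step, Lemma~\ref{lem:est}(ii) and contagion give a committed view whose frequency is within $\gamma$ of the predicted one. We end with a committed view of $j_0$ in the class of $u_0$ whose frequency $\nu$ satisfies
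$$\|\nu-\alpha\|\le\theta+(N+\ell+3)\gamma\le2\theta.$$
So $\nu(h_0)\le-\kappa$. All worlds of $E$ in this class give $j_0$ the observation law $\pi_{u_0}^{j_0}$. By Lemma~\ref{lem:est}(iii) the view gives $E$ probability less than $1/2$, a contradiction.
\end{proof}

\section{Undecidability} \label{sec:und}

Inside an identified event, an agent never has to choose between explanations with different observation laws. In general she does, and these choices can carry out a computation. Reachability under arbitrarily small noise is known to be undecidable for other kinds of systems \cite{AB}. Here the extra difficulty is that one distribution $\pi_u$ must supply both a transition and the test that selects it.

\begin{theorem} \label{thm:undec}
For two agents and a fixed set of $2^{12}$ actions, the following problem is undecidable: given a finite stochastic dynamic model with rational probabilities and a common prior, a world $w$ and an event $E$, is $E$ robustly commonly learned at $w$?
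\end{theorem}

\begin{proof}
We reduce from the halting problem for two-counter machines started with empty counters \cite{Min}. An instruction either increments a counter and jumps, or tests a counter, or halts. A test has a branch for zero and a branch that decrements. We add an initial instruction that only jumps and is never returned to.

Let $I=\{\pin,\pgo,\pdec,0,1,2\}$ and $\Sigma=\{\pm1\}^I\times\{\pm1\}^I$, with trivial preconditions. Anne observes the first component and Bob the second. For a distribution $\nu$ on $\{\pm1\}^I$, let $m_\iota(\nu)$ be the mean of coordinate $\iota$. Let $\rho_\iota$ be the product distribution in which coordinate $\iota$ has mean $1/3$ and the others have mean $0$. Then
$$\nu(\log\rho_\iota)=\psi(m_\iota(\nu))-6\log2,\qquad\psi(m)=\tfrac{1+m}{2}\log\tfrac43+\tfrac{1-m}{2}\log\tfrac23.$$
As $\psi$ is strictly increasing, the best explanations of $\nu$ among laws $\rho_\iota$ are those for which $m_\iota(\nu)$ is greatest.

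The \emph{code} of a configuration with counter values $n_1,n_2$ is a vector indexed by $I\setminus\{\pin\}$. Its coordinates $0,1,2$ are $1,n_1,n_2$, and its coordinate $\pdec$ is $-3/2$. Its coordinate $\pgo$ is $-1-n_k$ if the current instruction tests counter $k$, and $-1$ otherwise.

\emph{The model.} We describe a bipartite multigraph whose edges are the worlds. Each vertex belongs to one agent, and the edges at it form one of her classes. The prior is uniform. Each instruction has one vertex for Anne and one for Bob, except that the initial instruction has only Anne's. We orient the edges, and write $y$ and $y'$ for the components observed by the owners of the tail and the head.

For each branch from an instruction $e$ to an instruction $e'$, a \emph{transition world} leads from each vertex of $e$ to the other agent's vertex of $e'$. Its \emph{port} $\iota$ is $\pdec$ for a decrementing branch and $\pgo$ otherwise. The code of the next configuration is affine in the current counter values, so we can write its coordinates as $A_\kappa(1,n_1,n_2)$ with linear forms $A_\kappa$. At this world $y'_\pin=y_\iota$, and this bit has mean $1/3$. Independently of it, the other ten coordinates have density
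$$1+\lambda\sum_{\kappa\neq\pin}y'_\kappa\,A_\kappa(y_0,y_1,y_2)$$
with respect to the uniform distribution. Here $\lambda\in(0,1/2]$ is a rational small enough to make all these densities positive. The law of $y$ is $\rho_\iota$ and that of $y'$ is $\rho_\pin$. The matrix $Q$ from tail to head satisfies
\begin{equation} \label{eq:step}
m_\pin(\nu Q)=m_\iota(\nu),\qquad m_\kappa(\nu Q)=\lambda A_\kappa\big(m_0(\nu),m_1(\nu),m_2(\nu)\big)\quad(\kappa\neq\pin).
\end{equation}

Each remaining world has as its head a new vertex of degree one.
\begin{itemize}
\item Each vertex of a non-initial instruction is the tail of an \emph{error world}, where $y$ has law $\rho_\pin$ and $y'$ is independent and uniform.
\item Each vertex of a halting instruction is the tail of a \emph{sink}, where $y$ has law $\rho_\pgo$ and $y'$ is independent and uniform.
\item The initial vertex is the tail of $w$. Here the coordinates of $y$ are independent, with mean $1/3$ at $\pin$ and $0$, mean $-1/3$ at $\pgo$, and mean zero elsewhere. We set $y'_\pin=y_\pin$, and the rest of $y'$ is independent and uniform.
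\end{itemize}
Condition (C3) holds. Let $E$ consist of all worlds except the error worlds. By Theorem~\ref{thm:chains}, it suffices to show that $R(w)\subseteq E$ iff the machine halts.

\emph{Simulation.} At a vertex of a non-initial instruction, say that $\nu$ \emph{encodes} a configuration with that instruction \emph{at scale} $s>0$ if its means outside $\pin$ are $s$ times the code, and $m_\pin(\nu)\in\{-s/\lambda,-3s/(2\lambda)\}$. Then $m_\pin(\nu)\le-2s$. The port of the branch that the machine takes has mean $-s$ or $-3s/2$, and the port of the other branch, if any, has a strictly smaller mean. So the unique best explanation of $\nu$ is the correct transition world, or the sink if the machine has halted. By \eqref{eq:step}, a correct transition sends $\nu$ to an encoding of the next configuration at scale $\lambda s$.

While a chain stays at $w$, every prediction of Anne's frequency has
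\begin{equation} \label{eq:start}
(m_\pgo,m_0,m_1,m_2)=(-\tfrac13,\tfrac13,0,0).
\end{equation}
The chain can leave $w$ only for the initial transition world. This world sends any distribution satisfying \eqref{eq:start} to an encoding, at scale $\lambda/3$, of the configuration after the initial jump.

\emph{If the machine halts.} A $\delta$-chain that leaves $w$ satisfies \eqref{eq:start} to within $\delta$ when it does so. The computation involves finitely many strict inequalities between means, and \eqref{eq:step} is continuous. So for small $\delta$ the chain can only follow the computation to a sink. There the two observations are independent, so the next frequency is within $\delta$ of the sink's own observation law, and the sink is again its unique best explanation. The chain stays at the sink, and $R_\delta(w)\subseteq E$.

\emph{If the machine does not halt.} Let $\delta>0$. Consider the product distributions that agree with Anne's law at $w$ except in $m_\pin$. Passing to Bob and back at $w$ fixes each of them. So a $\delta$-chain can lower $m_\pin$ in steps of at most $\delta$ for as long as $w$ is a best explanation. At $m_\pin=-1$, the log-likelihood of $w$ minus that of the initial transition world is
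$$\psi(-1)+2\psi(\tfrac13)-\psi(-\tfrac13)=\log\tfrac89<0.$$
So the chain can leave $w$ with \eqref{eq:start} holding exactly, and then follow the infinite computation without errors. The scale tends to $0$, and so do all the means. Eventually an error of size $\delta$ makes $m_\pin$ exceed both $m_\pgo$ and $m_\pdec$, and an error world is then a best explanation. Thus $R_\delta(w)\not\subseteq E$ for every $\delta>0$.
\end{proof}

\end{document}
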